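# The Price of Stagewise Affine Design in Wasserstein Distributionally Robust State Estimation and Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein distributionally robust Kalman filters are often designed one stage at a time, without regard to how later errors will be weighted. We determine how close such a design can come to the minimax cost over the whole horizon. The noise vectors are independent and zero-mean, with laws in type-2 Wasserstein balls around Gaussians, and $n$ is the largest dimension of an ambiguous noise vector. For affine estimators that may use all past measurements but no future weights, the best possible ratio to the minimax cost is
$$\left(\frac{4}{\pi^2}+o(1)\right)\ln^2 n\qquad(n\to\infty).$$
The lower bound needs only sensor ambiguity and survives any fixed look-ahead. The matching design reruns a Kalman filter after revising the covariances of past noise. Its memory grows with time, but its guarantee is independent of the horizon, the system matrices and the radii. The same asymptotic ratio holds for linear-quadratic control when the Riccati gains are applied to these estimates. By contrast, the filter of Jang, Hakobyan and Yang has an unbounded ratio with two sensors and two stages. If sensor means are also ambiguous, every stagewise affine design can lose a factor $\Omega(\log T)$ over horizon $T$, even with one sensor.

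## 1 Introduction

In linear-quadratic-Gaussian control, the Kalman filter can be designed without knowing the cost. This property is lost when the noise distributions are ambiguous. The least favorable sensor noise points where errors are most expensive, and noise that enters now may be paid for at every later stage. A minimax filter therefore depends on the weights of the entire horizon.

Distributionally robust (DR) methods handle this dependence in two ways. Taşkesen et al. [2] solve one semidefinite program (SDP) for the whole horizon. Jang, Hakobyan and Yang [1] solve a small SDP at each stage, moving forward in time. Their estimation problem sees the control objective through a weight on the current error. They show that this is cheaper, but do not bound how much robustness it gives up.

In this work, we ask how far the second approach can be improved. We allow any affine estimator whose coefficients at time $t$ are chosen without the weights of later stages. We compare its worst-case cumulative error with that of the best causal estimator designed with all weights in hand. For independent zero-mean noise and Gaussian nominal laws, we obtain three results.

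- The DR Kalman filter of [1] can lose an arbitrarily large factor in fixed dimension (Proposition 1).
- Every stagewise affine design loses a factor $(4/\pi^2-o(1))\ln^2 n$ on some time-invariant system with $n$ sensors (Theorem 2).
- A design that solves one convex program per stage attains this factor, including the constant. It also computes upper and lower bounds on the minimax cost (Theorem 3).

The last two results carry over to linear-quadratic (LQ) control with Riccati gains (Corollary 1). The balls in [1] also allow shifts of the mean. For those larger balls, no stagewise affine design has a ratio independent of the horizon (Proposition 2).

### 1.1 Related work

Stagewise Wasserstein filtering goes back to [3]. The filter of [1] builds on the static estimator of [4], and the approach is developed further in [5, 6]. Kargin et al. [7] point out that temporally local filters lack a guarantee over the whole horizon. Exact horizon-wide solutions are known for separate zero-mean balls [2], for a joint Wasserstein ball [7], and for an adapted Wasserstein ball [8]. These use the data of all stages. We know of no published approximation ratio for the class of stagewise designs studied here.

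Our lower bound combines two classical extremal examples. The constant $1/\pi$ comes from triangular truncation of the Hilbert matrix [9, 10], and the constant $4$ from Hardy's inequality [11]. Shrinking sets of resources are a standard device in online lower bounds [12]. We show how to force both losses at once in a filtering problem, where information is never withdrawn.

Our design is an online primal-dual method in the spirit of [13]. Its matrix square-root potential comes from full-matrix AdaGrad [14, 15]. The closest precursor of Lemma 3 is a log-squared matrix inequality of Xie et al. [16], which has unspecified constants and depends on the size of the data relative to a regularizer. We need a scale-free bound with the exact leading constant. Online matrix factorization [17] also treats matrices revealed row by row, with a different objective.

## 2 Problem setup

Consider the system
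$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\qquad t=0,\dots,T-1,\tag{1}$$
with $x_t\in\mathbb R^{n_x}$ and $y_t\in\mathbb R^{n_y}$. The effect of past inputs is known and can be subtracted, so we set $u_t=0$ when discussing estimation. Known noise means can be subtracted in the same way.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Also, $[k]=\{1,\dots,k\}$ and $h_k=\sum_{j\le k}1/j$.

### 2.1 Ambiguity sets and the horizon-wide problem

List the noise vectors $x_0,w_t,v_t$ as $(\xi_s)_s$. Each has a nominal covariance $\hat\Sigma_s\succeq0$ and a radius $\theta_s\ge0$. Let $\mathcal D$ be the set of laws under which the $\xi_s$ are independent, have mean zero, and satisfy
$$W_2\big(\operatorname{Law}(\xi_s),\mathcal N(0,\hat\Sigma_s)\big)\le\theta_s .$$
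Here $W_2$ is the Euclidean type-2 Wasserstein distance. We call $\xi_s$ *ambiguous* if $\theta_s>0$.

Given weights $\Theta_t=F_t^\top F_t$, define
$$J(\phi)=\sup_{\mathbb P\in\mathcal D}\ \sum_{t=0}^{T-1}\mathbb E_{\mathbb P}\big|F_t\big(\phi_t(y_0,\dots,y_t)-x_t\big)\big|^2,\qquad J^*=\inf_\phi J(\phi).$$
The infimum is over all measurable estimators.

For an affine estimator, $F_t(\phi_t-x_t)$ equals $\sum_sG_{t,s}\xi_s$ plus a constant. Let $G_s$ be the matrix obtained by stacking the $G_{t,s}$ over $t$. We will use the following standard estimates.

**Lemma 1.** *If $W\succeq0$ and $\operatorname{Tr}W\le1$, then $\mathcal N(0,\hat\Sigma_s+\theta_s^2W)$ is an admissible law for $\xi_s$. Every linear estimator satisfies*
$$\sum_s\Big(\|G_s\hat\Sigma_s^{1/2}\|_F^2+\theta_s^2\|G_s\|^2\Big)\le J(\phi)\le\sum_s\Big(\|G_s\hat\Sigma_s^{1/2}\|_F+\theta_s\|G_s\|\Big)^2 .$$
*The left inequality also holds for affine estimators.*

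The proof is in Appendix C.1.

### 2.2 Stagewise designs

**Definition 1.** A *stagewise affine design with look-ahead $\ell\ge0$* assigns affine estimators $\phi_t(y_0,\dots,y_t)$ to every instance. For a fixed system, horizon and ambiguity set, $\phi_t$ must depend on the weights only through $\Theta_0,\dots,\Theta_{t+\ell}$.

The *price* $\rho_\ell(n)$ is the infimum of all $\rho$ for which some such design satisfies $J(\phi)\le\rho J^*$ on every instance whose ambiguous noise vectors have dimension at most $n$.

The definition places no limit on memory or computation. For a fixed disturbance law, the DR Kalman filter of [1, Lemma 1 and Theorem 2] is a design with $\ell=0$.

## 3 Limits of stagewise design

Our main result is the following.

**Theorem 1.** *For the zero-mean ambiguity sets of Section 2.1,*
$$\rho_\ell(n)=\left(\frac4{\pi^2}+o(1)\right)\ln^2n\qquad(n\to\infty),$$
*uniformly in $\ell$.*

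We first construct the hard system and then describe a design that matches it. Theorem 1 follows from Theorems 2 and 3.

### 3.1 Lower bound

Any finite list of measurements $C_ta+v_t$ of a standard Gaussian vector $a$ can be generated by (1). The state holds $a$ and a shift register initialized with $(C_0a,C_1a,\dots)$. The matrix $A$ preserves $a$ and advances the register, $C$ reads its first block, and $w_t=0$. Once the register is empty, the outputs are pure noise. A *query* is a later stage whose weight asks for one linear functional of $a$. We place queries $\ell+1$ stages apart and set all other weights to zero.

**System.** For $n\ge4$, let $M=\lfloor\log_2n\rfloor$ and $p=\lfloor n/M\rfloor$. Let $m$ be the least power of two with $m\ge(2^M-1)p$. To each pair $(N,i)$, with $\emptyset\ne N\subseteq[M]$ and $i\in[p]$, assign a different row $\chi_{N,i}\in\{\pm1\}^m$ of a Hadamard matrix. These rows are mutually orthogonal.

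The vector $a$ has coordinates $a_{N,i,j}$ with $1\le j<i\le p$. Measurement times are indexed by $(r,g)\in[m]\times[M]$, and we call $g$ the *group* of the measurement. Sensors are indexed by $(k,j)\in[M]\times[p]$, and any remaining sensors carry no signal. Set
$$y_{r,g}(k,j)=\sum_{N\ni g,\ |N|=k}\ \sum_{i>j}\chi_{N,i}(r)\,a_{N,i,j}+v_{r,g}(k,j).\tag{2}$$
Take $\hat\Sigma_v=n^{-2}I$ and $\theta_v=1$, with all other radii zero. Since $mM<2n^2$ and $\dim a\le n^3$, we have $n_x\le3n^3$.

**Weights.** Define $U\in\mathbb R^{p\times p}$ and scalars $f_l,c_k$ by
$$U_{ij}=\frac1{\pi(i-j)}\ \ (i\ne j),\qquad U_{ii}=0,\qquad f_l=l^{-1/2},\qquad c_k=\sum_{l\le k}f_l .$$
A *scenario* consists of a permutation $(g_1,\dots,g_M)$ of $[M]$ and signs $\sigma_{k,j}\in\{\pm1\}$. Put $N_k=\{g_1,\dots,g_k\}$. The queries come in rounds $k=M,M-1,\dots,1$. Round $k$ asks, in the order $i=1,\dots,p$, for
$$z_{k,i}=c_k\sum_{j<i}U_{ij}\,\sigma_{k,j}\,a_{N_k,i,j}.\tag{3}$$

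**Theorem 2.** *For every stagewise affine design with look-ahead $\ell$, some scenario of this system has $J(\phi)>0$ and*
$$J(\phi)\ge\left(\frac4{\pi^2}-o(1)\right)\ln^2n\cdot J^* ,$$
*where the $o(1)$ term depends only on $n$.*

The proof is in Appendix C.2. An estimator that knows the scenario has two advantages. It can complete the triangular coefficients in (3) to a matrix of norm at most $c_k$. It can also rely most on the groups that remain useful longest. A stagewise design knows neither the missing signs nor the next group to leave.

### 3.2 A design that revises past covariances

Fix $\varepsilon\in(0,1]$ and set
$$\eta=\frac\varepsilon n,\qquad\kappa=1+2\varepsilon,\qquad L=\frac2\pi\Big(3+\ln\frac\kappa\eta\Big).$$
For $H\succeq0$ of order at most $n$, define
$$\Psi(H)=\max_{d\ge0}\Big\{2\operatorname{Tr}\big[(dH+\eta^2d^2I)^{1/2}\big]-\kappa d\Big\}.\tag{4}$$
Let $d(H)$ be the maximizer. Put $W(H)=(H/d(H)+\eta^2I)^{1/2}$ for $H\ne0$, and $W(0)=\eta I$. This is a regularized version of $H^{1/2}/\operatorname{Tr}H^{1/2}$. Finally, define
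$$\Phi(H,Y)=\int_0^1\frac{\Psi(H+\alpha Y^\top Y)-\Psi(H)}{\alpha}\,\mathrm d\alpha,\qquad \bar W(H,Y)=\Big(\int_0^1W(H+\alpha Y^\top Y)^{-1}\mathrm d\alpha\Big)^{-1}.$$

**Lemma 2.** *These functions have the following properties.*

1. *We have $d(0)=\Psi(0)=0$. For $H\ne0$, the maximizer $d(H)$ is unique, positive, smooth, and nondecreasing in the semidefinite order. Moreover, $\nabla\Psi(H)=W(H)^{-1}$ and $\eta I\preceq W(H)\preceq\kappa I$.*
2. *With $\tau=\operatorname{Tr}H^{1/2}$, we have $d(H)\le\Psi(H)$ and $\tau^2/\kappa\le\Psi(H)\le\tau^2$.*
3. *The function $\Phi(H,\cdot)$ is convex and differentiable, with gradient $2Y\bar W(H,Y)^{-1}$. It satisfies $\Phi(H,Y)\ge\|Y\|_F^2/\kappa$. Also,*
$$\langle Y,Y\bar W(H,Y)^{-1}\rangle=\Psi(H+Y^\top Y)-\Psi(H).\tag{5}$$

The proof is in Appendix C.3.

Take $F_t=\Theta_t^{1/2}$. Associate with each linear estimator $\phi_t$ an *error tuple* $E_t$. Its nominal component $E_{t,0}$ is the horizontal concatenation of all the matrices $G_{t,s}\hat\Sigma_s^{1/2}$. It has one further component $E_{t,s}=\theta_sG_{t,s}$ for each ambiguous $s$. As $\phi_t$ varies, $E_t$ ranges over an affine space $\bar E_t+\mathcal V_t$, where $\bar E_t$ corresponds to $\phi_t=0$ and $\mathcal V_t$ is a linear subspace.

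**Algorithm 1.** Start with $H_{0,s}=0$ for each ambiguous $s$. For $t=0,\dots,T-1$, do the following.

*Design step (independent of the measurements).*

1. Let $Y_t$ be the least-norm solution of the convex program
$$\max_{Y\perp\mathcal V_t}\ 2\langle Y,\bar E_t\rangle-\|Y_0\|_F^2-\sum_{s:\,\theta_s>0}\Phi(H_{t,s},Y_s).\tag{6}$$
2. Set $\bar W_{t,s}=\bar W(H_{t,s},Y_{t,s})$ and $H_{t+1,s}=H_{t,s}+Y_{t,s}^\top Y_{t,s}$.

*Estimation step.*

3. Run the Kalman filter on $y_0,\dots,y_t$, giving each ambiguous $\xi_s$ the covariance $\hat\Sigma_s+\theta_s^2\bar W_{t,s}$ and every other $\xi_s$ its nominal covariance.
4. Return its final estimate $\phi_t$ and its final error covariance $\Sigma^{(t)}$.

Lemma 2 shows that (6) has a solution. A noise vector that has not yet occurred has $Y_{t,s}=0$ and can be omitted. Thus the algorithm needs neither the horizon nor any future data. It applies unchanged to a time-varying model revealed online.

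## 4 Performance guarantees

### 4.1 Estimation cost

The main estimate bounds the accumulated sensitivity to one noise vector by its potential.

**Lemma 3.** *Let $Y_0,\dots,Y_{T-1}$ be matrices with the same number of columns, at most $n$. Put $H_t=\sum_{j<t}Y_j^\top Y_j$, and let $E$ stack the matrices $Y_t\bar W(H_t,Y_t)^{-1}$. Then*
$$\|E\|^2\le L^2\,\Psi(H_T).$$

**Theorem 3.** *In the setting of Section 2.1, suppose that every ambiguous noise vector has dimension at most $n$. Let $\phi$ be the output of Algorithm 1, and let $\hat J=\sum_t\operatorname{Tr}[\Theta_t\Sigma^{(t)}]$. Then*
$$\frac{\hat J}{\kappa}\le J^*\le J(\phi)\le(1+L^2)\hat J .$$

The proofs are in Appendices C.4 and C.5. For $n\ge3$, the choice $\varepsilon=1/\ln n$ gives
$$\frac{J(\phi)}{J^*}\le\kappa(1+L^2)=\frac4{\pi^2}\big(\ln n+\ln\ln n+O(1)\big)^2$$
whenever $J^*>0$. If $J^*=0$, then $J(\phi)=0$. Together with Theorem 2, this proves Theorem 1.

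### 4.2 Control cost

Restore the inputs in (1). For $Q,Q_f\succeq0$ and $R\succ0$, the worst-case LQ cost of an output-feedback policy is
$$V=\sup_{\mathbb P\in\mathcal D}\mathbb E_{\mathbb P}\Big[x_T^\top Q_fx_T+\sum_{t<T}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)\Big].$$
Let $V^*$ be its infimum over all causal policies. Let $P_t$ be the standard Riccati matrices, let $u_t=K_tx_t$ be the optimal state feedback, and put
$$S_t=K_t^\top(R+B^\top P_{t+1}B)K_t .$$
These are the weights used in [1], in the limit of infinite penalty parameter. A design *induces* the controller $u_t=K_t\hat x_t$, where $\hat x_t$ is its estimate for the weights $\Theta_t=S_t$, with the known effect of past inputs added back.

**Corollary 1.** *Under the assumptions of Theorem 3, the controller induced by Algorithm 1 satisfies*
$$V\le\big(1+\kappa(1+L^2)\big)V^*.$$
*Conversely, for every stagewise affine design with look-ahead $\ell$, there is a time-invariant problem with one input, $n$ sensors and only sensor ambiguity on which the induced controller satisfies $V\ge(4/\pi^2-o(1))\ln^2n\cdot V^*$.*

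The proof is in Appendix C.6.

## 5 Concluding remarks

For zero-mean Wasserstein ambiguity around Gaussians, the best stagewise affine design loses a factor $(4/\pi^2+o(1))\ln^2n$. An affine method with a better asymptotic guarantee must use weights arbitrarily far ahead. The result concerns large $n$, and we have not optimized the bounds in small dimensions.

Three questions remain open here. The lower bound does not cover nonlinear estimators, which might learn the noise covariance from the measurements. The memory and per-stage work of Algorithm 1 grow with time, and we do not know how far they can be reduced. For ambiguous means, we prove only a lower bound.

## Appendix A. Comparison with the DR Kalman filter of [1]

**Proposition 1.** *For every $\delta>0$, there is an instance with $n_x=3$, $n_y=T=2$ and only sensor ambiguity on which the DR Kalman filter of [1] satisfies*
$$J(\phi)\ge\frac1{4\delta^2},\qquad\text{while}\qquad J^*\le2 .$$
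*Its cost under its own stagewise least favorable laws is at most $3/2$.*

*Proof.* Write $x=(x^{(1)},x^{(2)},x^{(3)})$. Let $Ax=(0,0,x^{(2)})$, $Cx=(x^{(1)},x^{(2)})$ and $w_t=0$. Take
$$\hat\Sigma_{x_0}=\operatorname{diag}(1,\delta^2,0),\qquad\hat\Sigma_v=\delta^2I,\qquad\theta_v=1,\qquad\Theta_t=\operatorname{diag}(1,0,\delta^{-2}).$$
The zero estimator costs $2$.

At time $0$, the filter chooses the sensor covariance $\Sigma$ that maximizes the posterior variance of $x^{(1)}_0$, subject to $\|\Sigma^{1/2}-\delta I\|_F\le1$. This variance is at most $\Sigma_{11}/(1+\Sigma_{11})$, with equality for diagonal $\Sigma$. Moreover, $\sqrt{\Sigma_{11}}=|\Sigma^{1/2}e_1|\le1+\delta$, with equality only for
$$\Sigma=\operatorname{diag}\big((1+\delta)^2,\delta^2\big).$$
This is therefore the unique maximizer, and the filter estimates $x_0^{(2)}$ by $y_0^{(2)}/2$.

At time $1$ the gain is zero, because $Cx_1=0$. The weighted error at that time is $(v_0^{(2)}-x_0^{(2)})/(2\delta)$. Lemma 1 gives $J(\phi)\ge1/(4\delta^2)$. Under the covariance selected by the filter, the first stage costs less than $1$ and the second costs $1/2$. ∎

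The example remains valid if the sensor means are ambiguous, since the zero estimator ignores the sensors. It also shows that the cost under the stagewise least favorable laws need not bound the cost under other laws in the balls.

## Appendix B. Ambiguous means

In this appendix, we drop the zero-mean requirement on the sensor noise in the definition of $\mathcal D$.

**Proposition 2.** *For all integers $K\ge1$ and $\ell\ge0$, there is a system with $n_y=1$, only sensor ambiguity, and $T\le K2^{K+1}+(\ell+1)K$, with the following property. Every stagewise affine design with look-ahead $\ell$ has $J(\phi)\ge K/5$ for some weights with $J^*\le4$. For fixed $\ell$, the ratio is thus $\Omega(\log T)$.*

*Proof.* Let $m$ be the least power of two with $m\ge K$, and let $\chi_0,\dots,\chi_{K-1}\in\{\pm1\}^m$ be orthogonal. Take independent standard Gaussians $a_b$, indexed by binary words $b$ of length less than $K$. Use the register of Section 3.1 to generate
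$$y_{r,\omega}=\sum_{k<K}\chi_k(r)\,a_{\omega|k}+v_{r,\omega},\qquad r\in[m],\ \omega\in\{0,1\}^K,$$
where $\omega|k$ is the prefix of length $k$. Set $\hat\Sigma_v=\theta_v=1$. The queries will be $a_{b_0},\dots,a_{b_{K-1}}$, where $b_0$ is empty and $b_{k+1}$ extends $b_k$ by one bit.

Suppose $b_0,\dots,b_k$ have been chosen. They determine the coefficients $\gamma_k(r,\omega)$ of the measurements in the design's estimate of $a_{b_k}$. The coefficient of $a_{b_k}$ in this estimate is
$$\beta_k=\sum_{\omega:\ \omega|k=b_k}\ \sum_r\gamma_k(r,\omega)\chi_k(r).$$
Split the words in this sum according to their next bit. One half, denoted $\Omega_k$, contributes at least $|\beta_k|/2$ in absolute value. Let $b_{k+1}$ be the prefix of the other half. The sets $\Omega_k$ are disjoint.

Give $v_{r,\omega}$ the law $\mathcal N(\sigma_k\chi_k(r),1)$ for $\omega\in\Omega_k$, and use the nominal law at all other times. This is admissible for every choice of signs $\sigma_k$. Averaged over independent uniform signs, the squared bias of the $k$th estimate is at least $\beta_k^2/4$. Its error variance is at least $(1-\beta_k)^2$. These two terms sum to at least $1/5$, so $J(\phi)\ge K/5$.

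An estimator that knows all queries picks a word $\omega$ extending $b_{K-1}$ and returns $m^{-1}\sum_r\chi_k(r)y_{r,\omega}$. By Bessel's inequality, its total squared error is at most $m^{-1}\sum_rv_{r,\omega}^2$. Every admissible law has $\mathbb Ev_{r,\omega}^2\le4$, so $J^*\le4$. ∎

## Appendix C. Proofs

### C.1 Proof of Lemma 1

Let $\hat\xi_s\sim\mathcal N(0,\hat\Sigma_s)$ and $\zeta\sim\mathcal N(0,W)$ be independent. The coupling of $\hat\xi_s+\theta_s\zeta$ with $\hat\xi_s$ has squared cost $\theta_s^2\operatorname{Tr}W$, which proves admissibility.

The noise vectors are independent and centered. The expected cost of an affine estimator is therefore $\sum_s\mathbb E|G_s\xi_s|^2$ plus the squared norm of its constant error term. Taking $W$ to be the projection onto a top right singular vector of $G_s$ gives the lower bound. For the upper bound, couple $\xi_s$ optimally with $\hat\xi_s$ and use the triangle inequality in $L^2$. ∎

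### C.2 Proof of Theorem 2

Hilbert's inequality [18] states that $|\sum_{i\ne j}\alpha_i\beta_j/(i-j)|\le\pi|\alpha||\beta|$ for all real vectors $\alpha,\beta$. Hence $\|U\|\le1$. Let $U_-$ be the strictly lower triangular part of $U$. Testing on the all-ones vector gives
$$\|U_-\|\ge\frac1{\pi p}\sum_{l=1}^{p-1}\frac{p-l}{l}=\frac{h_p-1}{\pi}.\tag{7}$$
Write $D_k=\operatorname{diag}(\sigma_{k,1},\dots,\sigma_{k,p})$. Let $G_{r,g}$ denote the stacked error matrix of the noise vector $v_{r,g}$, with rows indexed by the queries.

**Step 1: an estimator that knows the scenario.** For $g\in N_k$, orthogonality and (2) show that the signal part of
$$\frac1m\sum_r\chi_{N_k,i}(r)\,y_{r,g}(k,j)$$
is $a_{N_k,i,j}$ if $j<i$, and zero otherwise. Consider the estimate
$$\hat z_{k,i}=\sum_{l\le k}\frac{f_l}m\sum_{j=1}^pU_{ij}\sigma_{k,j}\sum_r\chi_{N_k,i}(r)\,y_{r,g_l}(k,j).$$
Its signal part is exactly $z_{k,i}$, so its error involves only sensor noise. The matrix $G_{r,g_l}$ is block diagonal in $k$, and its nonzero blocks are
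$$\frac{f_l}m\operatorname{diag}\big(\chi_{N_k,1}(r),\dots,\chi_{N_k,p}(r)\big)\,UD_k,\qquad k\ge l .$$
Thus $\|G_{r,g_l}\|\le f_l/m$. The queries with $i=1$ have zero weight, and deleting their rows cannot increase this norm.

Since $\|G_{r,g}\hat\Sigma_v^{1/2}\|_F\le n^{-1/2}\|G_{r,g}\|$, Lemma 1 gives, in every scenario,
$$J^*\le(1+n^{-1/2})^2\sum_{r,l}\frac{f_l^2}{m^2}=(1+n^{-1/2})^2\,\frac{h_M}m .\tag{8}$$

**Step 2: the cost of an arbitrary affine estimator.** Now let $G_{r,g}$ belong to the given design. Its entries are the coefficients of $y_{r,g}$ in the estimates of the queries. For $g\in N_k$, define a $p\times p$ matrix by
$$\Gamma_{k,g}(i,j)=\sum_r\chi_{N_k,i}(r)\,G_{r,g}\big((k,i),(k,j)\big).$$
Each summand is a submatrix of $G_{r,g}$ with some rows negated. The triangle and Cauchy–Schwarz inequalities give
$$\|\Gamma_{k,g}\|^2\le m\sum_r\|G_{r,g}\|^2 .$$

Put $\Gamma_k=\sum_{g\in N_k}\Gamma_{k,g}$. For $j<i$, equation (2) shows that the coefficient of $a_{N_k,i,j}$ in the estimate of $z_{k,i}$ is $\Gamma_k(i,j)$. Let $\Delta_k$ be the strictly lower triangular part of $\Gamma_k-c_kUD_k$. The coordinates of $a$ are independent standard Gaussians, so the initial state contributes at least $\sum_k\|\Delta_k\|_F^2$ to the cost. Since the $g_k$ are distinct, Lemma 1 yields
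$$J(\phi)\ge\sum_{k=1}^MZ_k,\qquad Z_k:=\|\Delta_k\|_F^2+\frac1m\|\Gamma_{k,g_k}\|^2 .\tag{9}$$

**Step 3: averaging over scenarios.** Choose the scenario uniformly at random. Queries are $\ell+1$ stages apart, so the design sees no later query. Row $i$ of $\Gamma_{k,g}$ is therefore determined by $N_M,\dots,N_k$, the signs of earlier rounds, and $\sigma_{k,1},\dots,\sigma_{k,i-1}$. This has two consequences.

First, $\mathbb E[\Gamma_k(i,j)\sigma_{k,j}]=0$ for $j\ge i$. Hence
$$\mathbb E[\Gamma_kD_k]=c_kU_-+\mathbb E[\Delta_kD_k].$$
Second, conditionally on $N_M,\dots,N_k$ and all signs, the matrices $\Gamma_{k,g}$ are fixed and $g_k$ is uniform on $N_k$. Hence
$$\mathbb E[\Gamma_{k,g_k}D_k]=\frac1k\,\mathbb E[\Gamma_kD_k].$$
Taking norms and applying the Jensen and Cauchy–Schwarz inequalities, we obtain
$$\frac{c_k}k\|U_-\|\le\mathbb E\big[\|\Gamma_{k,g_k}\|+\|\Delta_k\|_F\big]\le\sqrt{(m+1)\,\mathbb EZ_k}.$$
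By (7) and (9), some scenario satisfies
$$J(\phi)\ge\frac{(h_p-1)^2}{\pi^2(m+1)}\sum_{k=1}^M\Big(\frac{c_k}k\Big)^2>0 .$$
Comparison with (8) gives
$$J(\phi)\ge\frac{m}{(m+1)(1+n^{-1/2})^2}\cdot\frac{(h_p-1)^2}{\pi^2}\cdot\frac{\sum_{k\le M}(c_k/k)^2}{h_M}\cdot J^* .$$
As $n\to\infty$, the first factor tends to $1$ and $h_p\sim\ln n$. Since $c_k\sim2\sqrt k$ and $M\to\infty$, the third factor tends to $4$. ∎

### C.3 Proof of Lemma 2

**Part 1.** For $H=0$, the objective in (4) is at most $(2n\eta-\kappa)d=-d$. Thus $d(0)=\Psi(0)=0$.

Let $H\ne0$ have eigenvalues $\lambda_i$. The derivative of the objective in $d>0$ is
$$\sum_i\psi(\lambda_i/d)-\kappa,\qquad\psi(x)=\sqrt{x+\eta^2}+\frac{\eta^2}{\sqrt{x+\eta^2}} .$$
We have $\psi(0)=2\eta$ and $\psi'(x)=x/\big(2(x+\eta^2)^{3/2}\big)$. The derivative therefore has strictly negative slope, and it falls from $+\infty$ to a limit of at most $-1$. It has a unique zero $d(H)>0$, which is smooth by the implicit function theorem. This zero is nondecreasing in $H$, because the ordered eigenvalues and $\psi$ are nondecreasing.

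With $W=W(H)$, the stationarity condition reads
$$\operatorname{Tr}W+\eta^2\operatorname{Tr}W^{-1}=\kappa .\tag{10}$$
Thus $W\preceq\kappa I$, while $W\succeq\eta I$ by definition. The envelope theorem gives $\nabla\Psi(H)=d\,(dH+\eta^2d^2I)^{-1/2}=W^{-1}$.

**Part 2.** Assume $H\neq0$. By (10),
$$\Psi(H)=d(H)\,(2\operatorname{Tr}W-\kappa)=d(H)\,(\kappa-2\eta^2\operatorname{Tr}W^{-1})\ge d(H)\,(\kappa-2n\eta)=d(H).$$
The objective in (4) lies between $2\sqrt d\,\tau-\kappa d$ and $2\sqrt d\,\tau-d$. Maximizing over $d$ gives the other two bounds.

**Part 3.** For fixed $d$ and $\alpha$, the trace in (4), evaluated at $H+\alpha Y^\top Y$, is the nuclear norm of
$$\begin{bmatrix}\sqrt{d\alpha}\,Y\\(dH+\eta^2d^2I)^{1/2}\end{bmatrix}.$$
It is therefore convex in $Y$. Maximizing over $d$ and integrating over $\alpha$ preserve convexity.

By Part 1, and by the continuity of $\Psi$ at zero from Part 2,
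$$\frac{\Psi(H+\alpha Y^\top Y)-\Psi(H)}\alpha=\frac1\alpha\int_0^\alpha\operatorname{Tr}\big[YW(H+\beta Y^\top Y)^{-1}Y^\top\big]\,\mathrm d\beta .$$
This lies between $\|Y\|_F^2/\kappa$ and $\|Y\|_F^2/\eta$, so $\Phi$ is finite and satisfies the stated lower bound. Setting $\alpha=1$ gives (5).

The gradient of the left side in $Y$ is $2YW(H+\alpha Y^\top Y)^{-1}$. This also holds at $Y=0$, by the quadratic upper bound. The gradient has Frobenius norm at most $2\|Y\|_F/\eta$, so we may differentiate under the integral defining $\Phi$. ∎

### C.4 Proof of Lemma 3

If every $Y_t$ vanishes, the claim is trivial. Otherwise, discard the initial zero matrices, so that $Y_0\ne0$. For $r\in(t,t+1]$, set
$$Y(r)=Y_t,\qquad H(r)=H_t+(r-t)Y_t^\top Y_t,\qquad d(r)=d(H(r)),\qquad X(r)=H(r)+\eta^2d(r)I .$$
By Lemma 2, $d(r)$ is continuous, nondecreasing and piecewise smooth on $(0,T]$, and it tends to $0$ as $r\downarrow0$. Away from the integers, we thus have $X'(r)\succeq Y(r)^\top Y(r)$. Put $D=d(T)$. Then
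$$X(T)=D\,W(H_T)^2\preceq\kappa^2DI .$$

Fix a unit vector $e$. We use the representation
$$W(H(r))^{-1}=\sqrt{d(r)}\,X(r)^{-1/2}=\frac2\pi\int_0^\infty\sqrt{d(r)}\,\big(\omega^2I+X(r)\big)^{-1}\mathrm d\omega .$$
Jensen's inequality on each unit interval, followed by Minkowski's integral inequality, gives
$$|Ee|\le\Big(\int_0^T\big|Y(r)W(H(r))^{-1}e\big|^2\mathrm dr\Big)^{1/2}\le\frac2\pi\int_0^\infty\sqrt{\Lambda(\omega)}\,\mathrm d\omega,\tag{11}$$
where
$$\Lambda(\omega)=\int_0^Td(r)\,\big|Y(r)(\omega^2I+X(r))^{-1}e\big|^2\,\mathrm dr .$$

Fix $\omega>0$ and let $q(r)=e^\top(\omega^2I+X(r))^{-1}e$. The bound on $X'$ implies
$$-q'(r)\ge\big|Y(r)(\omega^2I+X(r))^{-1}e\big|^2 .$$
For $0<\beta\le D$, let $r_\beta$ be the first time at which $d(r)=\beta$. Then $X(r_\beta)\succeq\eta^2\beta I$. By Tonelli's theorem,
$$\Lambda(\omega)\le\int_0^Td(r)\,(-q'(r))\,\mathrm dr=\int_0^D\big(q(r_\beta)-q(T)\big)\,\mathrm d\beta\le\int_0^D\Big(\frac1{\omega^2+\eta^2\beta}-\frac1{\omega^2+\kappa^2D}\Big)\mathrm d\beta .$$
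The last integrand is at most each of $1/(2\omega\eta\sqrt\beta)$, $1/\omega^2$ and $\kappa^2D/\omega^4$. Hence
$$\Lambda(\omega)\le\min\Big\{\frac{\sqrt D}{\omega\eta},\ \frac D{\omega^2},\ \frac{\kappa^2D^2}{\omega^4}\Big\}.$$
Use these three bounds on $(0,\eta\sqrt D]$, $[\eta\sqrt D,\kappa\sqrt D]$ and $[\kappa\sqrt D,\infty)$, respectively. This gives
$$\int_0^\infty\sqrt{\Lambda(\omega)}\,\mathrm d\omega\le\sqrt D\,\Big(2+\ln\frac\kappa\eta+1\Big).$$
By (11), $\|E\|^2\le L^2D$. Lemma 2 gives $D\le\Psi(H_T)$. ∎

### C.5 Proof of Theorem 3

Sums over $s$ in this proof range over the ambiguous noise vectors.

**Step 1: identifying the estimator.** Define
$$E_{t,0}=Y_{t,0},\qquad E_{t,s}=Y_{t,s}\bar W_{t,s}^{-1}.$$
By Lemma 2, the gradient of the objective in (6) at $Y_t$ is $2(\bar E_t-E_t)$. Optimality over $\mathcal V_t^\perp$ gives $E_t\in\bar E_t+\mathcal V_t$.

Under the Gaussian model used at stage $t$, a linear estimator with error tuple $\tilde E$ has weighted mean square error
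$$\|\tilde E_0\|_F^2+\sum_s\operatorname{Tr}\big[\tilde E_s\bar W_{t,s}\tilde E_s^\top\big].$$
This function is strictly convex. Its gradient at $E_t$ is $2Y_t$, which is orthogonal to $\mathcal V_t$. Thus $E_t$ is its unique minimizer on $\bar E_t+\mathcal V_t$. The Kalman estimate minimizes the same function, so its error tuple is $E_t$, and $\operatorname{Tr}[\Theta_t\Sigma^{(t)}]=\langle Y_t,E_t\rangle$.

Let $\mathbf Y_0,\mathbf Y_s,\mathbf E_0,\mathbf E_s$ denote the components stacked over $t$. Summing (5) gives
$$\hat J=\sum_t\langle Y_t,E_t\rangle=\|\mathbf E_0\|_F^2+\sum_s\Psi(H_{T,s}).\tag{12}$$

**Step 2: the upper bound.** Use Lemma 1, the inequality $(\alpha+\beta)^2\le(1+L^2)(\alpha^2+\beta^2/L^2)$, Lemma 3 and (12), in that order:
$$J(\phi)\le(1+L^2)\Big(\|\mathbf E_0\|_F^2+\sum_s\frac{\|\mathbf E_s\|^2}{L^2}\Big)\le(1+L^2)\hat J .$$

**Step 3: the lower bound.** Let $\tau_s=\operatorname{Tr}H_{T,s}^{1/2}$ and $W_s^\circ=H_{T,s}^{1/2}/\tau_s$, with $W_s^\circ=0$ if $\tau_s=0$. By Lemma 1, the Gaussian product law $\mathbb P^\circ$ with covariances $\hat\Sigma_s+\theta_s^2W_s^\circ$ belongs to $\mathcal D$. Let $E_t^\circ$ be the error tuples of its Kalman filter. Under $\mathbb P^\circ$, this filter is optimal among all measurable estimators. Its cost therefore satisfies
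$$J^\circ:=\|\mathbf E_0^\circ\|_F^2+\sum_s\|\mathbf E_s^\circ(W_s^\circ)^{1/2}\|_F^2\le J^* .$$

Since $H_{T,s}=\mathbf Y_s^\top\mathbf Y_s$, we can write $\mathbf Y_s=O_sH_{T,s}^{1/2}$ with $\|O_s\|\le1$. Then
$$\langle\mathbf Y_s,\mathbf E_s^\circ\rangle=\langle O_sH_{T,s}^{1/4},\mathbf E_s^\circ H_{T,s}^{1/4}\rangle\le\tau_s\,\|\mathbf E_s^\circ(W_s^\circ)^{1/2}\|_F .$$
We also have $E_t-E_t^\circ\in\mathcal V_t$ and $Y_t\perp\mathcal V_t$. By Cauchy–Schwarz,
$$\hat J=\sum_t\langle Y_t,E_t^\circ\rangle\le\Big(\|\mathbf Y_0\|_F^2+\sum_s\tau_s^2\Big)^{1/2}\sqrt{J^\circ}\le\sqrt{\kappa\hat JJ^\circ}.$$
The last step uses $\mathbf Y_0=\mathbf E_0$, the bound $\tau_s^2\le\kappa\Psi(H_{T,s})$, and (12). Hence $\hat J\le\kappa J^\circ\le\kappa J^*$. ∎

### C.6 Proof of Corollary 1

**Upper bound.** Let $\mathbb P\in\mathcal D$. The usual completion of squares writes the expected cost of any finite-cost causal policy as
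$$V_{\rm full}(\mathbb P)+\sum_t\mathbb E_{\mathbb P}\big|(R+B^\top P_{t+1}B)^{1/2}(u_t-K_tx_t)\big|^2,\tag{13}$$
where $V_{\rm full}(\mathbb P)=\mathbb E_{\mathbb P}[x_0^\top P_0x_0+\sum_tw_t^\top P_{t+1}w_t]\ge0$ does not depend on the policy. Hence $V^*\ge\sup_{\mathbb P}V_{\rm full}(\mathbb P)$.

Split $x_t=x_t^0+x_t^u$ into the uncontrolled state and the effect of past inputs. By induction on $t$, the vector $u_t-K_tx_t^u$ is a measurable function of the uncontrolled outputs up to time $t$. The sum in (13) is thus the weighted error of a causal estimator of $K_tx_t^0$. Under $\mathbb P^\circ$ it is at least $J^\circ$, so $V^*\ge\hat J/\kappa$.

For the induced controller, that sum is the estimation cost with $\Theta_t=S_t$. Theorem 3 now gives
$$V\le\sup_{\mathbb P}V_{\rm full}(\mathbb P)+(1+L^2)\hat J\le\big(1+\kappa(1+L^2)\big)V^* .$$

**Lower bound.** Add to the system of Section 3.1 an unobserved shift register, initially zero, that stores the $T$ scalar inputs. Let $z_t$ be the functional of $a$ queried at time $t$, with $z_t=0$ when there is no query. Set $Q=0$ and choose $Q_f$ so that
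$$x_T^\top Q_fx_T=\sum_t(u_t-z_t)^2 .$$
Only $Q_f$ depends on the scenario. The total cost is
$$\sum_t\Big[(1+R)\Big(u_t-\frac{z_t}{1+R}\Big)^2+\frac R{1+R}z_t^2\Big].$$
Therefore $K_tx_t=z_t/(1+R)$ and $x_t^\top S_tx_t=z_t^2/(1+R)$. Up to a common factor, these are the weights of Theorem 2, whose proof is unaffected by the added register.

Let $J(\phi)$ be the worst-case error in estimating the $z_t$. The controller built from $\phi$ has worst-case cost
$$\frac{J(\phi)+R\sum_t\mathbb Ez_t^2}{1+R}.$$
There are finitely many scenarios, so we can choose $R>0$ with $R\sum_t\mathbb Ez_t^2\le h_M/(nm)$ in all of them. This changes the bound (8) by a factor $1+o(1)$, and the comparison at the end of Appendix C.2 proves the claim. ∎
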